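\documentclass[twoside]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^2}}

\title{A Short Proof of the Wasserstein Bound for Minibatch\\
Kinetic Langevin Sampling of Logistic Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic Langevin dynamics with symmetric minibatch splitting (SMS--UBU) uses one batch of
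data per step and still has a second-order bias. Paulin, Jung and Bencz\'ur proved a
Wasserstein bound of order $h^2\sqrt d$ for this sampler on the latent posterior of a
logistic Gaussian process, by modifying a long earlier error analysis. We give a short,
self-contained proof. A palindromic sweep is a two-point quadrature rule for each batch,
and it is exact on affine functions. We drive a damped oscillator with the error of this
rule along the stationary diffusion, and two integrations by parts show that its
displacement is $O(h^2)$ at all times. Subtracting that displacement from the sampler's
error leaves a linear contraction with a small forcing term. The argument covers the full
range of friction and step size in the original theorem and every sequence of partitions.
It also gives explicit constants and a faster decay of the initial error.
\end{abstract}

\section{INTRODUCTION}

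A sampler that reads one minibatch per step never sees the force it is meant to follow.
Its accuracy depends on how the errors of successive batches cancel. Symmetric minibatch
splitting passes through the batches forwards and then backwards, and in combination with
the UBU integrator this keeps the bias at second order in the step $h$
\citep{paulin2025sms}. \citet{paulin2026lgp} use the resulting sampler, SMS--UBU, to fit
logistic Gaussian process (LGP) density models to millions of observations. Their main
theorem (Theorem~1 there) bounds the Wasserstein distance to the $d$-dimensional latent
posterior by a geometrically decaying term plus a bias of order $h^2\sqrt d$.

The only proof of that theorem known to us goes through Theorem~5 of
\citet{paulin2025sms}, which builds on the analysis of full-gradient UBU
\citep{sanzserna2021,paulin2024correction,chada2023}. Besides contraction of the scheme,
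it uses a full-gradient error bound, a lemma on sampling without replacement, a
preliminary bound on the stochastic-gradient error, an It\^o--Taylor expansion over a
sweep, an interpolation lemma and a Gr\"onwall argument for unfinished sweeps. It also
assumes that all batches have the same minimiser. This fails for the LGP, so
\citet[Appendix~B]{paulin2026lgp} reopen the proof and amend it in three places.
\citet{shaw2025} study the same batching for optimisation with momentum. General
frameworks that turn local or finite-time errors into long-time bounds
\citep{li2022,lyu2026} leave those errors to be estimated for each scheme.

We show that, of the ingredients above, contraction alone is needed, and that a single
quadrature identity replaces the rest. The paper provides:
\begin{itemize}
\setlength\itemsep{0pt}
\item a complete proof of the second-order bound for SMS--UBU from three short lemmas,
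with no local error expansion, no common minimiser and no use of the randomness of the
batches (Appendix~\ref{app:quad});
\item the theorem of \citet{paulin2026lgp} at full strength, with explicit constants, a
decay exponent $8n_b$ times larger for $n_b$ batches, and no factor $\sqrt d$ on the
third-derivative constant (Section~\ref{sec:bound}).
\end{itemize}
The individual tools are classical. We write the quadrature error with its Peano kernel
\citep{davis1984} and prove contraction in the usual twisted norm
\citep{cheng2018,zhang2023}. Accumulating residuals before taking their norm is the idea
behind stochastic Spijker norms \citep{beyn2010,kruse2014}. Correctors that solve a
Poisson equation are a known way to remove discretisation error
\citep{mattingly2010,chen2026}. Our corrector is an explicit convolution along the path,
and its kernel does not depend on the potential.

\section{THE MODEL AND THE SAMPLER}
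\label{sec:model}

\paragraph{Latent posterior.}
We follow \citet{paulin2026lgp}, with the hyperparameters $\vartheta$ held fixed. Row
$n\le N$ has a response $u_n\in[0,1]$ and Nystr\"om features $\phi_n\in\R^J$ of amplitude
$\sigma$. The response basis is $\bpsi(u)=(A_k\cos\pi ku,-A_k\sin\pi ku)_{1\le k<K}$, where
$A_k^2$ is a Mat\'ern spectrum plus a numerical floor, so that
$\norm{\bpsi(u)}^2=s^2:=\sum_kA_k^2$. Write $\Psi_n(u)=\phi_n\otimes\bpsi(u)\in\R^d$,
$d=2J(K-1)$. The posterior of the vectorised latent matrix $\xi$ is $\pi\propto e^{-U}$,
\begin{equation}
U(\xi)=\tfrac12\norm\xi^2+\sum_n\ell_n(\xi),\qquad
\ell_n(\xi)=-\langle\xi,\Psi_n(u_n)\rangle+\log\int e^{\langle\xi,\Psi_n(u)\rangle}\lambda(du),
\label{eq:model}
\end{equation}
with $\lambda$ Lebesgue measure on $[0,1]$ or a quadrature rule with positive weights.
Only the inequality $\norm{\bpsi(u)}\le s$ is used below. The basis may therefore depend
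on the row, as it does in the non-stationary version of the model.

\paragraph{Batches and whitening.}
A partition $\mathcal P$ of the rows into equal batches $B_1,\dots,B_{n_b}$ splits $U$ into
the components $U_i=\norm\xi^2/(2n_b)+\sum_{n\in B_i}\ell_n$. Their gradient spread at the
mode $\xi^*$ is $\sigma_*(\mathcal P)=(n_b\sum_i\norm{\nabla U_i(\xi^*)}^2)^{1/2}$. The sampler
works in coordinates $\xi=Rx$, with $R$ invertible and $\norm R\le1$; the Kronecker
whitening is one such map (Appendix~\ref{app:proofs}). Put $f=U(R\,\cdot)$,
$f_i=U_i(R\,\cdot)$, $x^*=R^{-1}\xi^*$ and $G=\sum_n\phi_n\phi_n^\top$. The constants of the
original theorem are
\begin{align*}
m_R&=\lambda_{\min}(R^\top R), &
M_R&=\lambda_{\max}\bigl(R^\top(I+n_bs^2G\otimes I)R\bigr),\\
M_1^{\mathrm s}&=8s^3\sum_n\norm{\phi_n}^3, &
\bar\sigma_*&=2sN\max_n\norm{\phi_n}.
\end{align*}

\paragraph{SMS--UBU.}
The kinetic Langevin diffusion with friction $\gamma$ is
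\begin{equation}
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla f(X_t)\,dt+\sqrt{2\gamma}\,dW_t .
\label{eq:sde}
\end{equation}
For strongly convex $f$ with Lipschitz gradient it has a unique strong solution and leaves
$\bar\pi\propto\exp\{-f(x)-\norm v^2/2\}$ invariant \citep[Section~6.1]{pavliotis2014}.
Apart from elementary It\^o calculus, this is the only result we quote. One step of
SMS--UBU solves \eqref{eq:sde} without the force for time $h/2$, applies the impulse
$v\gets v-hn_b\nabla f_i(x)$, and again solves the force-free equation for time $h/2$. A
sweep chooses a partition and takes $2n_b$ steps, with $i=1,\dots,n_b,n_b,\dots,1$. The
sequence of partitions may be deterministic, or random and independent of the initial
state and the noise.

\section{THE WASSERSTEIN BOUND}
\label{sec:bound}

\subsection{Three properties of the batch potentials}

The model enters the proof only through the following bounds.

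\begin{proposition}\label{prop:reg}
For every partition $\mathcal P$ into equal batches, $\sigma_*(\mathcal P)\le\bar\sigma_*$ and,
with $(X,V)\sim\bar\pi$,
\[
m_RI\preceq n_b\nabla^2f_i\preceq M_RI,\qquad
\sum_i\norm{\nabla f_i(x^*)}\le\bar\sigma_*,\qquad
\sum_i\Lnorm{\nabla^3f_i(X)[V,V]}\le\sqrt3\,M_1^{\mathrm s}.
\]
\end{proposition}

As \citet{paulin2026lgp} observe, the derivatives of a log-normaliser are cumulants of the
bounded statistic $\Psi_n$. Our one change is to evaluate the third derivative on the
Gaussian velocity directly, which avoids a tensor norm and saves a factor $\sqrt d$
(proof in Appendix~\ref{app:proofs}).

\subsection{The bias is of second order}

\begin{theorem}\label{thm:main}
Let $\gamma\ge\sqrt{8M_R}$ and $0<h<1/(2\gamma)$, and let $\nu_j$ be the law of $\xi=Rx$ after
$j$ steps of SMS--UBU. For every $j\ge0$,
\begin{equation}
W_2(\nu_j,\pi)\le C_0\,e^{-m_Rhj/(2\gamma)}
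+\frac{n_b^2h^2}{m_R}\Bigl[5\gamma^2\bigl(\sqrt{M_Rd}+\bar\sigma_*\bigr)+7M_1^{\mathrm s}\Bigr],
\label{eq:sharp}
\end{equation}
where $C_0$ is the $2$-Wasserstein distance from the initial law of $(x,v)$ to $\bar\pi$ in
the norm $(\norm x^2+\norm{x+2v/\gamma}^2)^{1/2}$. In particular, the law
$\mu_k=\nu_{2n_bk}$ after $k$ sweeps obeys
\begin{equation}
W_2(\mu_k,\pi)\le C_0\,e^{-m_Rhk/(8\gamma)}
+C_1h^2\Bigl(\sqrt d+\frac{\sqrt{m_R}\,\bar\sigma_*}{M_R}\Bigr),\qquad
C_1=n_b^2\Bigl(\frac{5\gamma^2M_R}{m_R^{3/2}}+\frac{7M_1^{\mathrm s}}{m_R}\Bigr).
\label{eq:original}
\end{equation}
\end{theorem}

Inequality \eqref{eq:original}, together with $\sigma_*(\mathcal P)\le\bar\sigma_*$, is
Theorem~1 of \citet{paulin2026lgp}. The constant $C_1$ is a function of
$(\gamma,m_R,M_R,M_1^{\mathrm s},n_b)$ alone. Under the Kronecker whitening it is bounded
uniformly in $J$, and in $K$ apart from the floor in $s^2$ (Appendix~\ref{app:proofs}).

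\paragraph{How the proof works.}
Run the sampler and a stationary solution $X$ of \eqref{eq:sde} with the same noise. The
diffusion applies the force of batch $i$ against the measure $dt$. The sampler applies it
against a measure $\omega_i(dt)$ with two atoms per sweep. Their difference is driven by
the residual
\[
\varrho(dt)=\sum_i\nabla f_i(X_t)\,\bigl(dt-\omega_i(dt)\bigr),
\]
which involves only the stationary path. Let $p$ solve
$\ddot p+\gamma\dot p+\frac{\gamma^2}4p=\varrho$ from rest. The two atoms are symmetric about
the middle of the sweep, so $dt-\omega_i(dt)$ is the second derivative of a function of
size $O(h^2)$ that vanishes, with its slope, at both ends of the sweep. Integrating by
parts twice gives $p=O(h^2)$ in $L^2$, uniformly in time (Lemma~\ref{lem:corr}). The
residual cancels from the equation for $x-X-p$. What remains contracts by a factor
$1-m_Rh/(2\gamma)$ per step (Lemma~\ref{lem:contr}) and is forced by terms of size
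$h\norm p$, so a geometric series ends the proof.

\paragraph{Why a corrector rather than local errors.}
The error made in one sweep contains a stochastic integral of order $h^{5/2}$. Adding these
errors by the triangle inequality gives only $h^{3/2}$. A local analysis must therefore
isolate the centred part and control how it propagates through the nonlinear dynamics. The
oscillator has a deterministic kernel, so in $p$ all these terms form one It\^o integral,
which the isometry bounds at once. The numerical trajectory is never expanded, and its
moments are never estimated.

\section{DISCUSSION}

The second-order bias of SMS--UBU follows from two facts: a symmetric two-point rule
integrates affine functions exactly, and each step contracts. Neither fact depends on the
order of the batches, on their randomness or on where their minimisers lie. We do not claim
that the constants are optimal. Since the bound holds for the worst sequence of partitions,
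it does not capture the gain from shuffling at large steps
\citep[Theorem~6]{paulin2025sms}. Like the original theorem, it requires a large friction,
fixed hyperparameters and whitening, and sweeps that use every row. It thus says nothing
about the more aggressive settings that \citet{paulin2026lgp} use in their experiments.

\subsection*{AI Use Statement}
The argument and the text of this paper were produced by a large language model. The proofs
have not been checked by a proof assistant, and no numerical experiments were run.

\appendix

\section{SMS--UBU AS A QUADRATURE RULE}
\label{app:quad}

\paragraph{Setting.}
Here $f$ is a general potential on $\R^d$ with minimiser $x^*$, and $(X,V)\sim\bar\pi$. Each
sweep uses a deterministic decomposition $f=\sum_{i=1}^{n_b}f_i$ into $C^3$ functions with
\begin{equation}
0\prec mI\preceq n_b\nabla^2f_i\preceq MI,\qquad
\sum_i\norm{\nabla f_i(x^*)}\le\bar\sigma,\qquad
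\sum_i\Lnorm{\nabla^3f_i(X)[V,V]}\le\Lambda .
\label{eq:ass}
\end{equation}
The decomposition may change between sweeps, and at time $t$ the symbol $f_i$ refers to the
sweep in progress. Throughout, $\gamma^2\ge8M$ and $0<h<1/(2\gamma)$.

Step $j\ge1$ has its impulse at time $t_j=(j-\frac12)h$, and a sweep lasts $\tau=2n_bh$.
Measured from the start of a sweep, batch $i$ acts at the times $t_i$ and $\tau-t_i$. Let
$\omega_i$ put mass $n_bh=\tau/2$ at these two times in every sweep. The state of the sampler
after $j$ steps is then the value at time $jh$ of the right-continuous solution of
\begin{equation}
dx_t=v_t\,dt,\qquad
dv_t=-\gamma v_t\,dt-\sum_i\nabla f_i(x_t)\,\omega_i(dt)+\sqrt{2\gamma}\,dW_t .
\label{eq:scheme}
\end{equation}
Let $(X_t,V_t)$ solve \eqref{eq:sde} with the same $W$ and with $(X_0,V_0)\sim\bar\pi$. The
two initial states are coupled arbitrarily and are jointly independent of $W$. Thus
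$(X_t,V_t)\sim\bar\pi$ for all $t$. Define the residual and the corrector by
\begin{equation}
\varrho(dt)=\sum_i\nabla f_i(X_t)\bigl(dt-\omega_i(dt)\bigr),\qquad
p_T=\int_{(0,T]}\Gamma(T-t)\,\varrho(dt),\qquad \Gamma(t)=te^{-\gamma t/2}.
\label{eq:p}
\end{equation}
The first lemma is a standard consequence of co-coercivity.

\begin{lemma}\label{lem:mom}
$\Lnorm{\nabla f(X)}\le\sqrt{Md}$ and $\sum_i\Lnorm{\nabla f_i(X)}\le\sqrt{Md}+\bar\sigma$.
\end{lemma}

\begin{proof}
Write $g_i=\nabla f_i(X)-\nabla f_i(x^*)=H(X-x^*)$, where $H$ is the average of $\nabla^2f_i$ on
the segment from $x^*$ to $X$. Since $H^2\preceq(M/n_b)H$, we have
$n_b\norm{g_i}^2\le M\langle g_i,X-x^*\rangle$. Also $\sum_ig_i=\nabla f(X)$, so
\[
\Bigl(\sum_i\Lnorm{g_i}\Bigr)^2\le n_b\sum_i\E\norm{g_i}^2
\le M\,\E\langle\nabla f(X),X-x^*\rangle=Md,
\]
where the last step is integration by parts against $e^{-f}$. Both claims follow from the
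triangle inequality.
\end{proof}

\begin{lemma}\label{lem:corr}
For every $T\ge0$,
\[
\Lnorm{p_T}\le\eta:=\frac{n_b^2h^2}{2}\Bigl[5\bigl(\sqrt{Md}+\bar\sigma\bigr)+\frac{4\Lambda}{\gamma^2}\Bigr].
\]
\end{lemma}

\begin{proof}
The Peano kernel of batch $i$ is
\[
P_i(t)=\frac{t^2}2-\frac\tau2\bigl[(t-t_i)_++(t-\tau+t_i)_+\bigr],\qquad 0\le t\le\tau .
\]
Both $P_i$ and $P_i'$ vanish at $0$ and at $\tau$; this is where the palindromic order is
used. The kernel is symmetric about $\tau/2$, and for $t\le\tau/2$ it lies between
$t(t-\tau)/2$ and $t^2/2$. Hence $\lvert P_i\rvert\le\tau^2/8=n_b^2h^2/2$. Extended
periodically, it satisfies $dP_i'=dt-\omega_i(dt)$.

Fix $T$ and put $\varphi_i(t)=\Gamma(T-t)\nabla f_i(X_t)$. Below, $\Gamma$ and its derivatives
are evaluated at $T-t$, and derivatives of potentials at $X_t$. Since $X$ has $C^1$ paths,
$\varphi_i$ is $C^1$ within each sweep, with
$\varphi_i'=-\Gamma'\nabla f_i+\Gamma\,\nabla^2f_iV_t$. The product rule and \eqref{eq:sde} give
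\begin{equation}
d\varphi_i'=\Bigl[\Gamma''\nabla f_i-(2\Gamma'+\gamma\Gamma)\nabla^2f_iV_t
+\Gamma\bigl(\nabla^3f_i[V_t,V_t]-\nabla^2f_i\nabla f\bigr)\Bigr]dt
+\sqrt{2\gamma}\,\Gamma\,\nabla^2f_i\,dW_t .
\label{eq:ito}
\end{equation}
On the part of each sweep that lies in $[0,T]$, integrate by parts twice:
\[
\int\varphi_i\,dP_i'=\bigl[\varphi_iP_i'-\varphi_i'P_i\bigr]+\int P_i\,d\varphi_i' .
\]
The bracket vanishes at the ends of sweeps. At $T$ it equals $P_i(T)\nabla f_i(X_T)$, because
$\Gamma(0)=0$ and $\Gamma'(0)=1$. Summing over sweeps and batches, with $d\varphi_i'$ standing
for the right side of \eqref{eq:ito}, we obtain
\begin{equation}
p_T=\sum_iP_i(T)\nabla f_i(X_T)+\sum_i\int_0^TP_i\,d\varphi_i' .
\label{eq:identity}
\end{equation}

It remains to take norms. The function $\Gamma'$ falls from $1$ to $-e^{-2}$ and then rises
to $0$, and $2\Gamma'(t)+\gamma\Gamma(t)=2e^{-\gamma t/2}$. Over $[0,\infty)$ we therefore have
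\[
\int\lvert\Gamma''\rvert=1+2e^{-2}<\frac43,\qquad
\int\lvert2\Gamma'+\gamma\Gamma\rvert=\frac4\gamma,\qquad
\int\Gamma=\frac4{\gamma^2},\qquad
\Bigl(2\gamma\int\Gamma^2\Bigr)^{1/2}=\frac2\gamma .
\]
Both $\Lnorm{\nabla^2f_iV_t}$ and the Frobenius norm $\norm{\nabla^2f_i}_F$ are at most
$M\sqrt d/n_b$. Apply Minkowski's inequality to the $dt$ terms of \eqref{eq:identity} and the
It\^o isometry on the whole of $[0,T]$ to the $dW$ term. By stationarity,
Lemma~\ref{lem:mom} and \eqref{eq:ass},
\[
\Lnorm{p_T}\le\frac{n_b^2h^2}2\Bigl[\Bigl(1+\frac43\Bigr)\bigl(\sqrt{Md}+\bar\sigma\bigr)
+\frac{4M\sqrt d}\gamma+\frac4{\gamma^2}\bigl(\Lambda+M\sqrt{Md}\bigr)
+\frac{2M\sqrt d}\gamma\Bigr].
\]
As $\gamma^2\ge8M$, the coefficient of $\sqrt{Md}$ in the bracket is at most
$\frac73+\frac6{\sqrt8}+\frac12<5$.
\end{proof}

Contraction of UBU is known \citep{sanzserna2021,chada2023}. It has a short proof in the
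coordinates $(y,w)=(x+v/\gamma,\,v/\gamma)$, in which $x=y-w$. On differences of states, the
force-free flow and an impulse with Hessian $H$ act by the linear maps
\[
\mathsf U_t(y,w)=(y,e^{-\gamma t}w),\qquad
\mathsf B_H(y,w)=(y,w)-\frac h\gamma\bigl(H(y-w),H(y-w)\bigr).
\]

\begin{lemma}\label{lem:contr}
If $H$ is symmetric and $mI\preceq H\preceq MI$, then in the Euclidean operator norm
$\norm{\mathsf B_H}\le\frac98$ and
$\norm{\mathsf U_{h/2}\mathsf B_H\mathsf U_{h/2}}\le1-mh/(2\gamma)$.
\end{lemma}

\begin{proof}
Put $a=h/\gamma$ and $b=aM\le\gamma h/8\le1/16$. The first claim follows from
$\norm{\mathsf B_H-I}\le2b$. For the second, expand
\[
\norm{\mathsf B_H(y,w)}^2=\norm y^2+\norm w^2-2a\,(y^\top Hy-w^\top Hw)+2a^2\norm{H(y-w)}^2 .
\]
Since $H^2\preceq MH$, the last term is at most $4ab\,(y^\top Hy+w^\top Hw)$, and $4b\le1$. Hence
\[
\norm{\mathsf B_H(y,w)}^2\le(1-am)\norm y^2+(1+3b)\norm w^2 .
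\]
Applying $\mathsf U_{h/2}$ beforehand multiplies $\norm w^2$ by $e^{-\gamma h}\le e^{-8b}$, and
$(1+3b)e^{-8b}\le e^{-5b}\le1-b\le1-am$. Applying it afterwards does not increase the norm.
The product therefore has norm at most $\sqrt{1-am}\le1-am/2$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\Delta_t=x_t-X_t$, so that $\dot\Delta_t=v_t-V_t$. For every $j\ge0$,
\[
\Lnorm{\Delta_{jh}}\le e^{-mhj/(2\gamma)}
\bigl(\E\norm{\Delta_0}^2+\E\norm{\Delta_0+2\dot\Delta_0/\gamma}^2\bigr)^{1/2}
+\frac{n_b^2h^2}m\Bigl[5\gamma^2\bigl(\sqrt{Md}+\bar\sigma\bigr)+4\Lambda\Bigr].
\]
\end{theorem}

\begin{proof}
Subtracting \eqref{eq:sde} from \eqref{eq:scheme} removes the noise and gives the first
equation below. The second follows from \eqref{eq:p}, since $\Gamma(0)=0$, $\Gamma'(0)=1$ and
$\Gamma''+\gamma\Gamma'+\frac{\gamma^2}4\Gamma=0$:
\begin{align*}
d\dot\Delta_t&=-\gamma\dot\Delta_t\,dt
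-\sum_i\bigl[\nabla f_i(x_t)-\nabla f_i(X_t)\bigr]\omega_i(dt)+\varrho(dt),\\
d\dot p_t&=-\gamma\dot p_t\,dt-\tfrac{\gamma^2}4p_t\,dt+\varrho(dt),\qquad p_0=\dot p_0=0 .
\end{align*}
If step $j$ uses batch $i$, then
$n_b[\nabla f_i(x_{t_j})-\nabla f_i(X_{t_j})]=H_j\Delta_{t_j}$, where $H_j$ is an average of
$n_b\nabla^2f_i$ along a segment. Thus $mI\preceq H_j\preceq MI$.

The residual cancels in $r=\Delta-p$. Between impulses
$\ddot r=-\gamma\dot r+\frac{\gamma^2}4p$, and at time $t_j$ the velocity $\dot r$ jumps by
$-hH_j(r+p)$. For $z=(y,w)=(r+\dot r/\gamma,\,\dot r/\gamma)$ this reads
\[
\dot z=(0,-\gamma w)+\frac\gamma4(p,p)\quad\text{between impulses},\qquad
z\mapsto\mathsf B_{H_j}z-\frac h\gamma(H_jp,H_jp)\quad\text{at }t_j .
\]
Solve this over one step by variation of constants. Lemma~\ref{lem:contr} and
$\norm{\mathsf U_t}\le1$ give, on every path,
\[
\norm{z_{jh}}\le\Bigl(1-\frac{mh}{2\gamma}\Bigr)\norm{z_{(j-1)h}}
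+\sqrt2\,\Bigl(\frac98\cdot\frac\gamma4\int_{(j-1)h}^{jh}\norm{p_t}\,dt
+\frac{hM}\gamma\norm{p_{t_j}}\Bigr).
\]
By Lemma~\ref{lem:corr} and $M\le\gamma^2/8$, the forcing term has $L^2$ norm at most
$\frac{13}{32}\sqrt2\,\gamma h\eta$. The geometric series of contraction factors sums to
$2\gamma/(mh)$, so
\[
\Lnorm{z_{jh}}\le e^{-mhj/(2\gamma)}\Lnorm{z_0}+\frac{13\sqrt2}{16}\,\frac{\gamma^2\eta}m .
\]
Finally $\Delta=y-w+p$, so $\norm\Delta\le\sqrt2\norm z+\norm p$. Using $1\le\gamma^2/(8m)$,
\[
\Lnorm{\Delta_{jh}}\le\sqrt2\,e^{-mhj/(2\gamma)}\Lnorm{z_0}+\frac{13}8\frac{\gamma^2\eta}m+\eta
\le\sqrt2\,e^{-mhj/(2\gamma)}\Lnorm{z_0}+\frac{2\gamma^2\eta}m .
\]
This is the claim, because $2\norm{z_0}^2=\norm{\Delta_0}^2+\norm{\Delta_0+2\dot\Delta_0/\gamma}^2$.
\end{proof}

\section{PROOFS FOR THE LATENT POSTERIOR}
\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:reg}.}
Let $\E_n$ and $\Cov_n$ refer to the law of $u$ proportional to
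$e^{\langle\xi,\Psi_n(u)\rangle}\lambda(du)$. Put $\bar\Psi_n=\Psi_n-\E_n\Psi_n$, so that
$\norm{\bar\Psi_n}\le2s\norm{\phi_n}$. Differentiating \eqref{eq:model} gives
\[
\nabla\ell_n=-\bar\Psi_n(u_n),\qquad
\nabla^2\ell_n=(\phi_n\phi_n^\top)\otimes\Cov_n(\bpsi),\qquad
\nabla^3\ell_n[a,a]=\E_n\bigl[\langle a,\bar\Psi_n\rangle^2\,\bar\Psi_n\bigr].
\]
We have $0\preceq\Cov_n(\bpsi)\preceq s^2I$ and $\sum_{n\in B_i}\phi_n\phi_n^\top\preceq G$. Hence
$R^\top R\preceq n_b\nabla^2f_i\preceq R^\top(I+n_bs^2G\otimes I)R$, which gives the Hessian bounds.

For the spread, let $b_i=\sum_{n\in B_i}\nabla\ell_n(\xi^*)$, so that
$\norm{b_i}\le\bar\sigma_*/n_b$. At the mode $\xi^*=-\sum_ib_i$, and so $\nabla U_i(\xi^*)$ is
$b_i$ minus the mean of $b_1,\dots,b_{n_b}$. It follows that
$\sigma_*(\mathcal P)^2\le n_b\sum_i\norm{b_i}^2\le\bar\sigma_*^2$. By $\norm R\le1$ and
Cauchy--Schwarz, $\sum_i\norm{\nabla f_i(x^*)}\le\sigma_*(\mathcal P)$.

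For the third derivative, fix $x$ and put $q=R^\top\bar\Psi_n$. Then
$\nabla^3(\ell_n\circ R)(x)[V,V]=\E_n[\langle V,q\rangle^2q]$. For a fixed vector $q$ and
$V\sim\N(0,I)$ we have $\E\langle V,q\rangle^4=3\norm q^4$. By Minkowski's inequality the $L^2$
norm over $V$ is at most $\sqrt3\,\E_n\norm q^3\le8\sqrt3\,s^3\norm{\phi_n}^3$. This bound does
not depend on $x$, and $X$ is independent of $V$, so it also holds at $x=X$. Summing over
the rows completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Condition on the sequence of partitions. By Proposition~\ref{prop:reg}, \eqref{eq:ass} holds
with $(m,M,\bar\sigma,\Lambda)=(m_R,M_R,\bar\sigma_*,\sqrt3M_1^{\mathrm s})$. The bound of
Theorem~\ref{thm:general} is the same for every sequence, so it also holds unconditionally.
The pair $(Rx_{jh},RX_{jh})$ couples $\nu_j$ and $\pi$, and $\norm R\le1$, so
$W_2(\nu_j,\pi)\le\Lnorm{\Delta_{jh}}$. Taking the infimum over initial couplings and using
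$4\sqrt3<7$ gives \eqref{eq:sharp}. For \eqref{eq:original}, set $j=2n_bk$ and use $1\le\sqrt d$
together with
\[
\sqrt{M_Rd}+\bar\sigma_*\le\frac{M_R}{\sqrt{m_R}}\Bigl(\sqrt d+\frac{\sqrt{m_R}\,\bar\sigma_*}{M_R}\Bigr),
\]
which holds because $m_R\le M_R$. \qed

\paragraph{Dependence on $J$ and $K$.}
These estimates follow \citet{paulin2026lgp}. The Nystr\"om features satisfy
$\norm{\phi_n}^2=\sigma^2k_n^\top(K_{aa}+\delta I)^{-1}k_n$, where $K_{aa}$ is a unit-variance
kernel on the anchors, $k_n$ holds its values between the anchors and input $n$, and
$\delta>0$. The matrix
$\bigl(\begin{smallmatrix}K_{aa}+\delta I&k_n\\k_n^\top&1\end{smallmatrix}\bigr)$ is positive
semidefinite, so its Schur complement gives $\norm{\phi_n}\le\sigma$ and hence
$\norm G\le\sigma^2N$. The Kronecker whitening has $RR^\top=(I+G\otimes S)^{-1}$, where $S$ is an
average of covariances of $\bpsi$ and so $0\preceq S\preceq s^2I$. Therefore $\norm R\le1$ and
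\[
m_R^{-1}\le1+s^2\sigma^2N,\qquad M_R\le1+n_bs^2\sigma^2N,\qquad M_1^{\mathrm s}\le8s^3\sigma^3N .
\]
None of these bounds involves $J$. They involve $K$ only through $s^2$, which apart from the
floor is a partial sum of the summable Mat\'ern spectrum.

\section{OTHER POTENTIALS}
\label{app:other}

This appendix is not needed for Theorem~\ref{thm:main}. It relates \eqref{eq:ass} to the
hypotheses of the general results in \citet[Theorem~5]{paulin2025sms} and
\citet[Theorem~2]{paulin2026lgp}.

\paragraph{Hessian Lipschitz components.}
Suppose that $D=\nabla^3f_i(x)$ satisfies $\norm{D[a]}_F\le L_i$ for all $x$ and all unit
vectors $a$, the strongly Hessian Lipschitz condition. As in \citet{paulin2024correction},
with $(e_k)$ the standard basis,
\[
\E\norm{D[V,V]}^2=\sum_k(\tr D[e_k])^2+2\sum_k\norm{D[e_k]}_F^2\le3dL_i^2,
\]
since the first sum equals $\sup_{\norm a=1}(\tr D[a])^2\le dL_i^2$. We may then take
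$\Lambda=\sqrt{3d}\sum_iL_i$, and the bias in Theorem~\ref{thm:general} is
$O(h^2(\sqrt d+\bar\sigma))$. If $\nabla^2f_i$ is only $L_i$-Lipschitz in operator norm, then
$\E\norm V^4\le3d^2$ allows $\Lambda=\sqrt3\,d\sum_iL_i$, and the bias is $O(h^2(d+\bar\sigma))$.
The two cited theorems state these conditions for the sum $f$, whereas we impose them on the
components.

\paragraph{Unequal convexity constants.}
Suppose that the lower bound in \eqref{eq:ass} is replaced by $\nabla^2f_i\succeq m_iI$, with
$m_i\ge0$ and $\sum_im_i=m>0$. Lemmas~\ref{lem:mom} and~\ref{lem:corr} are unaffected, and
Lemma~\ref{lem:contr} applies to batch $i$ with $n_bm_i$ in place of $m$. Each half-sweep then
contracts by $e^{-c}$, $c=n_bmh/(2\gamma)$. Any $l$ consecutive steps contain at least
$\lfloor l/n_b\rfloor-1$ half-sweeps, so the geometric series is replaced by
\[
\sum_{l\ge0}e^{-c(\lfloor l/n_b\rfloor-1)_+}\le n_b\Bigl(2+\frac1c\Bigr)=\frac{2\gamma}{mh}(1+2c).
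\]
Theorem~\ref{thm:general} thus holds with the decay factor $e^{-c\lfloor j/n_b\rfloor}$ and with
the bias multiplied by $1+2c\le1+n_b/16$.

\end{document}
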